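# Minimax Rates for Estimating the Nernst Potential of a Hidden Markov Ion Channel With Unknown Leak, Colored Gaussian Noise, and Limited Voltage Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately a patch clamp experiment with $n$ samples and $S$ voltage settings can locate the Nernst potential of a single ion channel. The leak current is unknown, the noise is Gaussian with an unknown voltage-dependent spectrum, and the current–voltage curve has Hölder smoothness $\beta>1$ and slope bounded away from zero. The noise and the hidden Markov gate forget their past geometrically, and the gate retains some memory across a voltage step. For $S$ at least a constant times $\log\log n$, the minimax error has order $(M+n^{\beta/(\beta+3)})^{-1/2}$. Here $M=0$ if the settings are independent experiments, $M=S$ if they form one record and each has a preset duration, and $M=S\log(en/S)$ if the current may trigger a step. The last case is proved for $S\le n/(\log n)^2$, and within a factor of order $\sqrt{\log\log n}$ for larger $S$. It is attained by a kernel-triggered algorithm that waits for a large noise excursion and then steps away to inspect the gate. We also find the rates under three forms of prior calibration.**

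***Index Terms*—Adaptive experimental design, hidden Markov model (HMM), ion channel, minimax rate, Nernst potential, patch clamp, stochastic root finding.**

## I. Introduction

An ion channel is a membrane protein that switches at random between conducting and nonconducting conformations. The patch clamp technique [1] records the current through one such protein at a voltage $v$ chosen by the experimenter. The open-channel current $I(v)$ changes sign at the *Nernst* (reversal) potential $v^*$, from which concentration and permeability ratios are inferred [2].

Krishnamurthy and Chung [3] and Krishnamurthy and Yin [4] asked how to steer the voltage so as to find $v^*$ with the least experimental effort. Their algorithms fit an HMM to each batch of data and pass the fitted levels to a random search based on [5]. They give no lower bound on the effort, and their analysis treats the fitted level as asymptotically normal.

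The difficulty is that the gate is invisible at $v^*$. The open and closed levels coincide there, and the HMM is not identifiable. In the model of [4], the closed level is known to be zero, so the mean current still shows the sign of $I(v)$. Actual records contain a leak current and colored noise [6]. An unknown leak can imitate the mean of the channel current, and an unknown noise spectrum can imitate its autocovariance.

This paper finds the order of the minimum effort under these conditions. Effort has two components: the number $n$ of samples and the number $S$ of voltage settings. Under the assumptions of Section II, and for $S$ at least a constant times $\log\log n$, we prove the following worst-case statements.

1) With independent constant-voltage experiments, the best error has order $n^{-\beta/(2\beta+6)}$, however the voltages are adapted.
2) The rate $n^{-1/2}$ is attainable by using the gate's memory across voltage steps, but only if $S$ is proportional to $n$.
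3) If the current may trigger the steps and $S\le n/(\log n)^2$, each step supplies information of order $\log(n/S)$. No feedback rule obtains more.

Fundamental limits for uncontrolled two-state HMMs near the independent case were found by Abraham, Gassiat, and Naulet [7]. Kasahara and Shimotsu [8] exhibit an $n^{-1/8}$ scale in Gaussian regime switching. Experimental design for controlled HMMs and for ion channel models is studied in [9] and [10], with parametric criteria. Root finding with a regular signal goes back to [11], and slower rates for flat signals appear in [12] and [13]. To our knowledge, no published result gives the minimax rate for the present problem or its dependence on $S$.

Several of our ingredients are classical. Stepping the voltage faster than the gate relaxes is the tail current method of Hodgkin and Huxley [14]. Making a costly measurement only after an extreme cheap one is the principle of selective genotyping [15]. It also gives a logarithmic gain in distributed correlation estimation [16]. The moment inversion below is the equal-variance case of Pearson's method [17], [18]. Using non-Gaussianity to separate a signal from correlated Gaussian errors goes back to [19], and matching moments is a standard source of lower bounds for weak signals [20]. The main new ingredients are an information bound valid for every feedback protocol and a trigger that needs no knowledge of the noise correlation.

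Section II gives the model. Section III states the algorithms and theorems, and Section IV works through an example. The proofs are in the Appendix.

## II. Ion Channel Model and Voltage Protocols

### A. Gating, Leak, and Noise

Voltages are scaled to $[-1,1]$. With voltage $v_t$ applied at time $t=1,2,\ldots$, the measured current is

$$y_t=b(v_t)+I(v_t)X_t+w_t,\qquad w_t=\sum_{j=0}^{t-1}H_j(v_{t-j},\ldots,v_t)\,e_{t-j}. \tag{1}$$

Here $b$ is the leak, and $X_t\in\{0,1\}$ indicates whether a finite-state chain $\zeta_t$ is in an open state. The transition from $\zeta_t$ to $\zeta_{t+1}$ has matrix $A(v_t)$, and the initial law is arbitrary. The $e_t$ are independent standard normal variables, independent of the randomness driving the chain.

Fix $\beta>1$, $K\ge2$, and an integer settling time $\tau\ge0$. Put $d=\lceil\beta\rceil-1$. We make three assumptions.

(A) $I$ and its first $d$ derivatives are bounded by $K$, and $I^{(d)}$ is $(\beta-d)$-Hölder with constant $K$. Also $I'\ge1/K$, the zero $v^*$ lies in $[-1/2,1/2]$, and $|b|\le K$.

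(B) $|H_j|\le Ke^{-j/K}$ and $H_0\ge1/K$.

(C) Every row of $A(v)^j$ is within total variation distance $Ke^{-j/K}$ of a stationary law $\pi_v$. If $\zeta\sim\pi_v$ and $\zeta'$ is drawn from $\zeta$ using $A(v)A(1)^\tau$, their open indicators satisfy $\operatorname{Cov}(X,X')\ge1/K$.

The last condition says that the gate's memory survives the settling time. The number of hidden states is arbitrary, and $b$, $A$, and $H_j$ need only be measurable in the voltage.

Let $p(v)$ and $\Gamma(v)$ be the stationary mean and lag-one covariance of $X_t$. By (C), $p(1-p)\ge1/K$. We distinguish four *calibration levels*. The main one is $k=4$.

| Level $k$ | Information in addition to (A)–(C) |
|---|---|
| 1 | $b(\cdot)$ and $p(\cdot)$ are known |
| 2 | $H_j=0$ for $j\ge1$; $\Gamma(\cdot)$ is known and at least $1/K$ |
| 3 | $p(\cdot)$ is known and $\lvert p(v)-1/2\rvert\ge1/K$ |
| 4 | None |

### B. Voltage Protocols

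A protocol uses at most $n$ samples, divided into at most $S$ *holds* of constant voltage. The first $\tau$ samples of each hold are unavailable. Decisions may depend on all available earlier samples and on independent randomization. We compare three types.

1) *Separate protocols:* Each hold is an independent experiment, with the gate and noise started in steady state. This corresponds to the independent batches of [4].
2) *Preset protocols:* The holds form one record (1). The voltage and length of a hold are chosen when it begins.
3) *Feedback protocols:* The holds form one record (1), and a hold may be ended after any sample.

## III. Patch Clamp Algorithms and Their Optimality

### A. Formulation as a Minimax Problem

Fix $\alpha\in(0,1/4]$ and a type of protocol. Let $\varepsilon_k(n,S)$ be the infimum of the numbers $\varepsilon$ for which some protocol and estimator $\hat v$ satisfy

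$$\mathbf P(|\hat v-v^*|>\varepsilon)\le\alpha$$

for every channel at level $k$. Throughout, $c$ and $C$ denote positive constants depending only on $\beta,K,\tau,\alpha$. The protocol may use these four numbers.

*Theorem 1:* Assume (A)–(C), with $K$ at least a constant $K_0(\beta,\tau)$. Define

$$M=\begin{cases}0&\text{for separate protocols},\\ S&\text{for preset protocols},\\ S\log(en/S)&\text{for feedback protocols}.\end{cases}$$

Let $n$ be sufficiently large and $C\log\log n\le S\le n$. For feedback protocols, assume also that $S\le n/(\log n)^2$. Then, for $k=1,2,3,4$,

$$c\left[M+n^{\beta/(\beta+k-1)}\right]^{-1/2}\le\varepsilon_k(n,S)\le C\left[M+n^{\beta/(\beta+k-1)}\right]^{-1/2}. \tag{2}$$

Theorem 1 follows by combining Theorems 2–4 below.

*Remark:* The lower bound holds for all $S\le n$, and every preset protocol is a feedback protocol. For $S>n/(\log n)^2$, the feedback rate is therefore determined within a factor $C\sqrt{\log\log n}$. It is $n^{-1/2}$ when $S$ is proportional to $n$.

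### B. Extrapolation Algorithm Using Few Voltage Steps

The first algorithm measures $I$ a short distance from $v^*$, where the gate is still faintly visible, and extrapolates.

Let $X$ be Bernoulli with mean $p\in(0,1)$, and put $q=p(1-p)$. For $a>0$, the sum of $aX$ and any independent Gaussian variable has third and fourth cumulants

$$\kappa_3=a^3q(1-2p),\qquad \kappa_4=a^4q(1-6q). \tag{3}$$

On the open set $\Omega=\{(x,y):x\ne0\text{ or }y<0\}$, the equation $x^2/r-2r^2=y$ has a unique positive root $r$. This root is smooth in $(x,y)$, because the left side has negative derivative in $r$. Define

$$\mathcal A(x,y)=\sqrt{4r+x^2/r^2},\qquad \mathcal P(x,y)=\frac12\left(1-\frac{x}{r\mathcal A(x,y)}\right), \tag{4}$$

and set both functions to zero outside $\Omega$. The pair (3) lies in $\Omega$, and substitution gives $r=a^2q$, $\mathcal A=a$, and $\mathcal P=p$. For a distribution $\mu$, we write $\mathcal P(\mu)$ for $\mathcal P$ evaluated at its third and fourth cumulants.

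From one hold, compute the sample mean $\bar y$, lag-one covariance $\hat R$, and cumulants $\hat\kappa_3,\hat\kappa_4$. These give an estimate $\hat a$ of $|I(v)|$ and a coarse contrast $\hat D$.

| $k$ | $\hat a$ | $\hat D$ |
|---|---|---|
| 1 | $\lvert\bar y-b\rvert/p$ | $\lvert\bar y-b\rvert$ |
| 2 | $\lvert\hat R/\Gamma\rvert^{1/2}$ | $\lvert\hat R\rvert$ |
| 3 | $\lvert\hat\kappa_3/(q(1-2p))\rvert^{1/3}$ | $\lvert\hat\kappa_3\rvert$ |
| 4 | $\mathcal A(\hat\kappa_3,\hat\kappa_4)$ | $\lvert\hat\kappa_3\rvert+\lvert\hat\kappa_4\rvert$ |

Choose a small constant $h_0$ and a large constant $B_1$. Set

$$h=(B_1/n)^{1/(2\beta+2k-2)},\qquad h_{j+1}=\max\{h_j^{(1+\beta)/2},h\}.$$

**Algorithm 1: [Extrapolation From Long Holds]**

- `Step 0`: (Coarse search.) Divide $n/4$ samples equally among the points of a sufficiently fine fixed grid in $[-1/2,1/2]$. Let $z_0$ minimize $\hat D$, and set $j=0$.
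- `Step 1`: (Measurement.) Hold each voltage $z_j+(2+i)h_j$, $i=0,\ldots,d$, for $N_j=\lfloor nh/(12(d+1)h_j)\rfloor$ samples. Compute $\hat a$ for each hold.
- `Step 2`: (Extrapolation.) Interpolate these values by a polynomial of degree at most $d$. Let $z_{j+1}$ minimize its absolute value on $[z_j-h_j,z_j+h_j]\cap[-1/2,1/2]$.
- `Step 3`: (Termination.) If $h_j=h$, output $\hat z=z_{j+1}$. Otherwise increase $j$ and return to Step 1.

*Theorem 2:* Assume (A)–(C) and calibration level $k$. For large $n$, Algorithm 1 uses at most $n/2$ samples and $C\log\log n$ holds. Run as a separate or a preset protocol, it satisfies $|\hat z-v^*|\le C_1h^\beta$ with probability at least $1-\alpha/2$, where $C_1$ depends only on $\beta$ and $K$.

### C. Kernel-Triggered Voltage Step Algorithm

Suppose that a sample $y$ taken near $v^*$ is unusually large. The excursion is almost entirely noise, but it changes the log odds that the gate is open by an amount proportional to $I(v)y$. An immediate step to voltage $1$ makes the gate visible. Comparing the open probabilities after positive and negative excursions then reveals the sign of $I(v)$.

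The noise excursion also persists across the step, by an unknown amount. We handle this by selecting excursions with the Gaussian kernels

$$\Phi_\pm(y)=\exp\{-(y\mp u)^2/2\}. \tag{5}$$

Given the gate states, the selected noise is still Gaussian, so its persistence does not create a false signal in (4).

Choose a small constant $c_2$ and large constants $B_2,m_0$. The *preset version* uses $u=1$ and $m=m_0$. The *feedback version* uses

$$u^2=\log\frac{n}{S\log n},\qquad m=\lceil3K\log n\rceil .$$

**Algorithm 2: [Kernel-Based Bisection Across Voltage Steps]**

- `Step 0`: (Initial bracket.) Run Algorithm 1. Take the interval of length $\ell_0=2C_1h^\beta$ centered at $\hat z$. Put $\ell_j=(3/4)^j\ell_0$, and let $J$ be the first index with $\ell_J\le B_2/(u\sqrt S)$. Perform Steps 1 and 2 for $j=0,\ldots,J-1$.
- `Step 1`: (Gate readout.) Let $v$ be the midpoint of the bracket and $L_j=\lceil c_2S(3/4)^{J-j}\rceil$. A *wait* consists of $m$ samples at $v$, the last of which is $y$. A *readout* consists of $\tau+1$ samples at voltage $1$, the last of which is $y'$.
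  - *Preset version:* Perform $L_j$ waits, each followed by a readout. Let $\hat\mu_\pm$ be the empirical law of $y'$ with weights proportional to $\Phi_\pm(y)$.
  - *Feedback version:* Treat the two signs in turn. After each wait, perform a readout with probability $\Phi_\pm(y)$, and otherwise remain at $v$. Continue until there are $L_j$ readouts, and let $\hat\mu_\pm$ be their empirical law.
- `Step 2`: (Bracket update.) If $\mathcal P(\hat\mu_+)>\mathcal P(\hat\mu_-)$, discard the top quarter of the bracket. Otherwise discard the bottom quarter.
- `Step 3`: (Estimate.) Output the midpoint $\hat v$ of the bracket. Do so at once if the sample budget runs out.

*Theorem 3:* Assume (A)–(C) and calibration level $k$. Let $n$ be large and $C\log\log n\le S\le n$. For the feedback version, assume $S\le n/(\log n)^2$. Algorithm 2 uses at most $n$ samples and $S$ holds, and with probability at least $1-\alpha$,

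$$|\hat v-v^*|\le C\min\{h^\beta,(u^2S)^{-1/2}\}.$$

In the feedback version $u^2\ge\frac12\log(n/S)$, so this gives the upper bound in (2).

### D. Lower Bounds for All Protocols

*Theorem 4:* Let $K\ge K_0(\beta,\tau)$. For every calibration level and each type of protocol, the following hold.

(a) The lower bound in (2) holds for all large $n$ and all $1\le S\le n$.

(b) For all $n$ and $S$, $\varepsilon_k(n,S)\ge\exp(-C\beta^S)$.

Part (b) shows that order $\log\log n$ holds are needed for any polynomial accuracy. Such barriers are familiar from noiseless root finding [21].

*Remark:* Part (a) uses only smooth perturbations of an ohmic channel with a known, voltage-independent, two-state gate. At levels 3 and 4, the noise is a first-order autoregression with the same correlation time as the gate. The slow rates thus do not come from the roughness permitted in $b$, $A$, and $H_j$.

## IV. Example—Three-State Potassium Channel

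The potassium channel in [4] has transition matrix

$$A=\begin{bmatrix}0.97&0.03&0\\0.3&0.6&0.1\\0&0.1&0.9\end{bmatrix},$$

with the third state open. Its stationary law is $(10,1,1)/12$, so $p=1/12$ and $\Gamma=49/720$. Condition (C) holds with $\tau=0$ and a suitable $K$. Both algorithms therefore apply to this gate with any curve, leak, and noise satisfying (A) and (B).

Take $\beta=2$. To guarantee a small error $\varepsilon$ over the whole class, separate protocols need order $\varepsilon^{-2}$, $\varepsilon^{-3}$, $\varepsilon^{-4}$, and $\varepsilon^{-5}$ samples at levels 1, 2, 3, and 4.

At level 4, the preset version of Algorithm 2 needs only order $\varepsilon^{-2}$ samples and holds. If order $\varepsilon^{-3}$ samples are available, preset protocols still need order $\varepsilon^{-2}$ holds. For feedback protocols, order $\varepsilon^{-2}/\log(1/\varepsilon)$ holds are then necessary and sufficient. These are asymptotic orders, and we have not optimized the constants or run simulations.

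## V. Conclusions and Extensions

With unknown leak and Gaussian noise spectrum, information about the Nernst potential comes from two sources: long holds near it, and steps between it and a voltage at which the gate is visible. Theorem 1 shows that the best protocol is, up to constants, as good as the better of these two methods.

We have not closed the factor $\sqrt{\log\log n}$ for feedback protocols with $n/(\log n)^2<S=o(n)$. Our model also has one conductance level and noise that does not depend on the gate state. Excess open-channel noise, or an exact parametric model for the leak, could change the rates.

## Appendix

### A. Proof of Theorem 2

We first prove an averaging bound that is also used for Theorem 3. Choose $m_0>\tau$ such that $Ke^{-(m_0-1)/K}\le1/(6K)$.

*Lemma 1:* From a deterministic time onward, repeat $N$ times one of the following patterns: one sample at $v$, or $m_0$ samples at $v$ followed by $\tau+1$ samples at $1$. The voltage $v$ may depend on earlier data. Let $Y_i$ consist of one or two samples at fixed offsets from the start of period $i$. If $|f(y)|+|\nabla f(y)|\le C(1+|y|^4)$, then

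$$\mathbf E\Big(N^{-1}\sum_i f(Y_i)-\bar f(v)\Big)^2\le C/N,$$

where $\bar f(v)$ is the mean in the periodic steady state. In that state, the noise is centered Gaussian, has bounded variance, and is independent of the gate.

*Proof:* By (B) and Hölder's inequality, deleting the innovations more than $r$ steps old changes $f(Y_i)$ by at most $Ce^{-r/K}$ in $L^2$. Deleting all innovations that precede the first period therefore changes the sum by $O(1)$ in $L^2$.

Now condition on the past. The voltages are deterministic, and the remaining noise is Gaussian and independent of the gate. By (C) and the choice of $m_0$, the gate forgets its state geometrically under either pattern. Together with the truncation bound, this shows that the $i$th term has conditional mean $\bar f(v)+O(e^{-ci})$. Truncating the later of two terms to innovations after the earlier one likewise bounds their covariance by $Ce^{-c|i-j|}$. Summing proves the lemma. The same argument applies to a hold started in steady state. ∎

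Put $a=|I(v)|$. Suppose that the empirical means of $y_t,\ldots,y_t^4$ and $y_ty_{t+1}$ are within $\eta$ of their steady-state values. For $a>0$ we claim that

$$\eta\le ca^k\quad\Longrightarrow\quad|\hat a-a|\le C\eta/a^{k-1}. \tag{6}$$

For $k\le3$, this follows from $|\hat a^k-a^k|\le C\eta$. For $k=4$, homogeneity gives $\hat a=a\,\mathcal A(\hat\kappa_3/a^3,\hat\kappa_4/a^4)$. The argument is within $C\eta/a^4$ of a point of the compact curve

$$\{(q(1-2p),\,q(1-6q)):q=p(1-p)\ge1/K\}\subset\Omega.$$

If $I(v)<0$, we replace $X$ by $1-X$ here. The function $\mathcal A$ equals $1$ on this curve and is Lipschitz nearby, which proves (6).

The steady-state value of $\hat D$ lies between $ca^k$ and $Ca$. For $k=4$, this uses the fact that $1-2p$ and $1-6q$ have no common zero. By Lemma 1, a sufficiently fine fixed grid gives $|z_0-v^*|\le h_0$ with probability $1-O(1/n)$.

Suppose that $|z_j-v^*|\le h_j$. For small $h_0$, the nodes in Step 1 lie in $[-1,1]$, and $I\ge h_j/K$ at each of them. Apply (6) with $\eta=ch_j^{\beta+k-1}$. By Lemma 1 and Chebyshev's inequality, all node errors are at most $h_j^\beta$, except on an event of probability at most

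$$\frac{C}{N_jh_j^{2\beta+2k-2}}\le\frac C{B_1}\left(\frac h{h_j}\right)^{2\beta+2k-3}\le\frac C{B_1}\frac h{h_j}. \tag{7}$$

The loss of $\tau$ samples is harmless, since $N_j\ge c\sqrt n$.

Off that event, compare the interpolant with the degree-$d$ Taylor polynomial of $I$ at $z_j$. Their difference is a polynomial of size $O(h_j^\beta)$ at $d+1$ nodes spaced by $h_j$. Hence the interpolant is within $Ch_j^\beta$ of $I$ on $[z_j-h_j,z_j+h_j]$. Since $v^*$ is a candidate in Step 2, $|I(z_{j+1})|\le2Ch_j^\beta$. Thus

$$|z_{j+1}-v^*|\le C_1h_j^\beta,$$

with $C_1$ depending only on $\beta$ and $K$.

Choose $h_0$ so that $C_1h_0^\beta\le h_0^{(1+\beta)/2}\le h_0/2$. The induction then continues, and $h_j$ reaches $h$ after $O(\log\log n)$ stages. Also $\sum_jh/h_j\le3$. Step 1 therefore uses at most $n/4$ samples in total, and the probabilities (7) sum to at most $C/B_1$. Taking $B_1$ large completes the proof. ∎

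### B. Proof of Theorem 3

*Lemma 2:* Let $X,X'\in\{0,1\}$ have covariance at least $1/(2K)$. Let $(w,w')$ be a centered Gaussian pair with variances at most $C$, independent of $(X,X')$. Put

$$y=b+\theta X+w,\qquad y'=b'+\theta'X'+w',$$

where $|b|\le K$ and $1/(2K)\le\theta'\le K$. Let $\mu_\pm$ be the law of $y'$ after reweighting by $\Phi_\pm(y)$. There is $c_0>0$ such that, if $u\ge1$ and $u|\theta|\le c_0$, then

$$\operatorname{sgn}(\theta)\,[\mathcal P(\mu_+)-\mathcal P(\mu_-)]\ge cu|\theta|. \tag{8}$$

Moreover, the cumulant pairs of $\mu_\pm$ lie in a fixed compact subset of $\Omega$, and their centered eighth moments are bounded.

*Proof:* Reweighting is equivalent to conditioning on $y+g=\pm u$, where $g$ is an independent standard normal variable. Put $V=1+\operatorname{Var}w$. The conditioning tilts the law of $(X,X')$ by $e^{t_\pm X}$, where

$$t_\pm=\theta(\pm u-b-\theta/2)/V.$$

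Given also $(X,X')$, the variable $w'$ is Gaussian with mean $\operatorname{Cov}(w,w')(\pm u-b-\theta X)/V$ and constant variance. Hence $\mu_\pm$ is the law of

$$\theta'X'-\chi X+\text{an independent Gaussian variable},\qquad \chi=\theta\operatorname{Cov}(w,w')/V.$$

The coefficient $\chi$ is the same for both signs. The moment bound follows from this representation.

Let $F(t,\chi)$ be $\mathcal P$ evaluated at the law of $\theta'X'-\chi X$ under the tilt $e^{tX}$. By (3) and (4), $F(t,0)$ is the tilted mean of $X'$. Therefore

$$\partial_tF(0,0)=\operatorname{Cov}(X,X')\ge1/(2K).$$

The admissible values of $\theta'$ and laws of $(X,X')$ form a compact set. So, uniformly on a fixed neighborhood of $(0,0)$, the cumulants stay in a compact subset of $\Omega$ and $\partial_tF\ge1/(4K)$. Now $|t_\pm|+|\chi|\le Cu|\theta|$ and $t_+-t_-=2u\theta/V$. The mean value theorem gives (8). ∎

We apply the lemma with $\theta=I(v)$ and $\theta'=I(1)$. As long as the bracket contains $v^*$, we have $u|\theta|\le Ku\ell_0\to0$. We show next that, at such a stage and for $0<x\le c$, the event

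$$|\mathcal P(\hat\mu_\pm)-\mathcal P(\mu_\pm)|>x\quad\text{has probability at most }\frac{C}{L_jx^2}. \tag{9}$$

For the feedback version, this is shown after a coupling.

*Preset version:* Stages begin at deterministic times. In the periodic steady state, the law of $(X,X')$ is within $1/(6K)$ in total variation of the law in (C). Its covariance is thus at least $1/(2K)$, and Lemma 2 applies. Use Lemma 1 with $f=\Phi_\pm(y)(y')^i$, $0\le i\le4$. Since $\mathbf E\Phi_\pm(y)\ge c$ and $\mathcal P$ is locally Lipschitz on $\Omega$, we obtain (9).

*Feedback version:* Define an ideal law for a wait followed by a readout. Draw $(X,X')$ as in (C), and keep in $(w,w')$ only the innovations from the start of the wait onward. This law depends only on $v$. The covariance matrix of $(w,w')$ is bounded and has determinant at least $K^{-4}$, because each sample contains a new innovation with coefficient at least $1/K$.

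Given the entire past, the actual law of a wait followed by a readout differs from the ideal law in two ways. The gate law differs by at most $Ce^{-m/K}$ in total variation. The noise pair is shifted by a vector that is determined by the past and has norm at most $Ce^{-m/K}\max_{t\le n}|e_t|$. By the covariance bound, this shift changes total variation by at most a constant times its norm.

The decision to read uses only $y$ and an independent coin, so the same bounds hold for the recorded outcome. There are at most $n$ waits. Successive couplings therefore replace all outcomes by fresh ideal ones, with total failure probability at most $Cn^2e^{-m/K}=o(1)$.

In the ideal experiment, run without a sample limit, the accepted readouts are independent with law $\mu_\pm$. Third and fourth sample cumulants are unchanged by translation. Lemma 2 and Chebyshev's inequality therefore give (9), uniformly in $u$.

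*Budgets:* If $J=0$, Theorem 2 suffices. Otherwise $S\ge n^c$ and $J\le C\log n$, so $\sum_jL_j\le4c_2S$ for large $n$. Both versions add at most $4\sum_jL_j$ holds. The preset version adds at most $C\sum_jL_j$ samples. For small $c_2$, these quantities are at most $S/2$ and $n/2$.

In the ideal feedback experiment, Jensen's inequality gives

$$\mathbf E\Phi_\pm(y)\ge\exp(-u^2-\mathbf Ey^2)\ge ce^{-u^2}.$$

The expected number of added samples is at most $Cme^{u^2}\sum_jL_j\le Cc_2n$. For small $c_2$, the number exceeds $n/2$ with probability at most $\alpha/8$.

*Accuracy:* Stage $j$ can discard $v^*$ only if $|v-v^*|\ge\ell_j/4$ and the comparison has the wrong sign. By (8) and (9), the probability that some stage discards $v^*$ is at most

$$\sum_{j<J}\frac C{L_ju^2\ell_j^2}\le\frac C{c_2Su^2\ell_J^2}\sum_{j<J}(3/4)^{J-j}\le\frac C{c_2B_2^2}.$$

Choose $B_2$ to make this at most $\alpha/8$. The failure probabilities, including that of Algorithm 1, sum to less than $\alpha$ for large $n$. On the remaining event, $|\hat v-v^*|\le\ell_J\le\min\{\ell_0,B_2/(u\sqrt S)\}$. ∎

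### C. Proof of Theorem 4

We prove (a) in five steps and then prove (b). Fix a smooth function $\psi$ with $0\le\psi\le1$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$.

*Step 1: A family of channels.* In this proof, put

$$h=n^{-1/(2\beta+2k-2)},\qquad \delta=c_*\,[M+nh^{2k-2}]^{-1/2},$$

where $c_*$ is small. Note that $nh^{2k-2}=n^{\beta/(\beta+k-1)}$ and $\delta\le c_*h^\beta$. For $s\in[0,1]$, let

$$I_s(v)=v+s\delta\psi(v/h).$$

This curve satisfies (A) and has zero $-s\delta$. Use a stationary two-state gate that does not depend on voltage, with open probability $p$ and second eigenvalue $\rho\in(0,1)$. Any fixed choice works, provided that $p\ne1/2$ for $k=3$ and $p=1/2$ for $k=4$.

Reveal the settling samples, and condition on the protocol's randomization. Each voltage is then a function of earlier samples. Let $P_s$ be the law of the data and $\mathcal I(s)$ its Fisher information for $s$. By Cauchy–Schwarz,

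$$\|P_1-P_0\|_{\rm TV}\le\tfrac12\sup_s\sqrt{\mathcal I(s)}.$$

An accuracy below $\delta/2$ with error probability at most $1/4$ would force this distance to be at least $1/2$. It is therefore enough to prove, with $C$ independent of small $c_*$, that

$$\mathcal I(s)\le C\delta^2(nh^{2k-2}+M). \tag{10}$$

For $k=1$, take zero leak and unit white noise. Revealing the gate gives $\mathcal I(s)\le n\delta^2$, as required.

For $k=2$, put $\phi=0$. For $k=3,4$, put $\phi=\rho$. Define

$$Z_t=X_t-p,\qquad \xi_t=Z_t-\phi Z_{t-1},\qquad \nu=\operatorname{Var}\xi_t=p(1-p)(1-\phi^2).$$

Choose the leak and noise as

$$b_s(v)=p\,(v-I_s(v)),\qquad w_t=\phi w_{t-1}+\sigma_s(v_t)e_t,\qquad \sigma_s(v)^2=1+\nu(v^2-I_s(v)^2),$$

with $w_0=0$. For $K\ge K_0$ and large $n$, these channels belong to level $k$ and share the same calibration information. Their parameters at voltages $|v|>h$ do not depend on $s$.

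Consider first a continuous record. Write $\theta_t=I_s(v_t)$ and $\sigma_t=\sigma_s(v_t)$. An invertible transformation of the data, not depending on $s$, gives

$$U_t=(y_t-pv_t)-\phi(y_{t-1}-pv_{t-1})=\theta_tZ_t-\phi\theta_{t-1}Z_{t-1}+\sigma_te_t. \tag{11}$$

Here $y_0=v_0=\theta_0=0$, and $X_0$ is stationary. Let $f_t$ be the conditional density of $U_t$ given the earlier data. A dot denotes differentiation in $s$ with the data held fixed. The score increments are martingale differences, so

$$\mathcal I(s)=\mathbf E\sum_t i_t,\qquad i_t=\int\dot f_t^2/f_t,$$

where the sum runs over the samples taken.

*Step 2: Filter estimates.* Let $\lambda_t$ be the posterior log odds of $X_t=1$, and let $\lambda_*=\log(p/(1-p))$. As a function of $(x,x')=(X_{t-1},X_t)$, the Gaussian log density in (11) equals

$$\text{constant}+a_tx+a_t'x'+r_txx',\qquad r_t=\phi\theta_t\theta_{t-1}/\sigma_t^2.$$

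Expanding the square gives

$$\begin{aligned}|a_t|+|a_t'|+|r_t|&\le C(|\theta_t|+|\theta_{t-1}|)(1+|U_t|),\\ |\dot a_t|+|\dot a_t'|+|\dot r_t|&\le C\delta(1+|U_t|).\end{aligned} \tag{12}$$

By Bayes' rule,

$$\lambda_t=a_t'+G(\lambda_{t-1}+a_t,r_t),\qquad G(\lambda,r)=\log\frac{A_{01}+e^{\lambda+r}A_{11}}{A_{00}+e^\lambda A_{10}}. \tag{13}$$

The numbers $r_t$ are bounded, whatever the data. For bounded $r$, the function $G$ is bounded and $|\partial_rG|\le1$. Its derivative in $\lambda$ is a difference of two logistic functions whose arguments are a bounded distance apart. Hence $|\partial_\lambda G|\le\gamma$ for a constant $\gamma\in(0,1)$. Also $G(\lambda_*,0)=\lambda_*$.

Define

$$Q_t=1+\sum_{i=0}^{t-1}\gamma^i|U_{t-i}|,\qquad m_t=P_s(X_t=1\mid U_1,\ldots,U_t)-p.$$

Differentiating (13) and iterating gives

$$|\dot m_t|\le|\dot\lambda_t|\le C\delta Q_t. \tag{14}$$

Suppose that a hold begins at time $T$ with $|v|\le h$, so that $|I_s(v)|\le2h$. For $t>T$ in this hold, (12) and (13) give

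$$|\lambda_t-\lambda_*|\le\min\{\gamma|\lambda_{t-1}-\lambda_*|,C\}+Ch(1+|U_t|).$$

Iterating, and using $|m_T|\le1$ when $t=T+1$, we obtain

$$|m_{t-1}|\le C(\gamma^{t-T}+hQ_{t-1}). \tag{15}$$

*Step 3: Information within a hold near the root.* For the same times $t>T$, (11) reads $U_t=\theta\xi_t+\sigma e_t$. Here $\sigma^2=\omega-\nu\theta^2$, and $\omega=1+\nu v^2$ does not depend on $s$. Consequently

$$f_t=g_0+m_{t-1}g_1,$$

where $g_0$ is the density of $\theta\xi_t+\sigma e_t$ under the stationary gate law, and $g_1$ is the difference of its conditional densities given $X_{t-1}=1$ and $X_{t-1}=0$.

The moments of $\xi_t$ through order $k-1$ agree with those of $N(0,\nu)$. Its conditional moments through order $k-2$ do not depend on $X_{t-1}$. For $k=2$, both facts follow from centering. For $k=3$, use the definition of $\nu$ and $\mathbf E(\xi_t\mid X_{t-1})=0$. For $k=4$, use also the symmetry $Z\mapsto-Z$.

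The Fourier transform of $g_0$ at frequency $z$ is

$$e^{-\omega z^2/2}\,e^{\nu\theta^2z^2/2}\,\mathbf Ee^{\mathrm iz\theta\xi_t}.$$

For $g_1$, the last factor is replaced by the difference of the conditional expectations. At $\theta=0$, therefore, $\partial_\theta^jg_0=0$ for $1\le j\le k-1$, and $\partial_\theta^jg_1=0$ for $0\le j\le k-2$.

For $|\theta|\le2h$, all Gaussian components have mean $O(h)$ and variance $1+O(h^2)$. Thus $f_t(x)\ge ce^{-3x^2/5}$ for large $n$, and Taylor's theorem gives

$$|\partial_\theta g_0(x)|+|g_1(x)|\le Ch^{k-1}e^{-2x^2/5},\qquad|\partial_\theta g_1(x)|\le Ch^{k-2}e^{-2x^2/5}.$$

Now $\dot f_t=\dot\theta(\partial_\theta g_0+m_{t-1}\partial_\theta g_1)+\dot m_{t-1}g_1$, with $|\dot\theta|\le\delta$. By (14) and (15),

$$i_t\le C\delta^2\left(h^{2k-2}Q_{t-1}^2+\gamma^{2(t-T)}\right). \tag{16}$$

*Step 4: Information from the other samples.* In general, $f_t$ is a mixture of four Gaussian densities. Revealing the component gives

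$$i_t\le C(\dot\lambda_{t-1}^2+\dot\theta_t^2+\dot\theta_{t-1}^2+\dot\sigma_t^2).$$

At the first time $T$ of any hold, (14) yields $i_T\le C\delta^2Q_{T-1}^2$.

If the hold has $|v|>h$, then only $\dot\lambda_{t-1}$ contributes at its later times. This derivative contracts by $\gamma$ at each step of (13). These times thus contribute at most $C\delta^2Q_T^2$ in total.

For every protocol, $|U_t|\le C(1+|e_t|)$. Hence $\mathbf EQ_t^2\le C$, and the conditional mean of $Q_t^2$ given the earlier data is at most $CQ_{t-1}^2$. Whether a hold begins at $t$ is decided before sample $t$. Combining these facts with (16) and $Q\ge1$, we obtain

$$\mathcal I(s)\le C\delta^2\Big(nh^{2k-2}+\mathbf E\sum_TQ_{T-1}^2\Big), \tag{17}$$

where $T$ runs over the starting times of the holds.

*Step 5: The three types of protocol.* Put $\bar Q_t=1+\sum_{i=0}^{t-1}\gamma^i|e_{t-i}|$, so that $Q_t\le C\bar Q_t$. These variables are uniformly sub-Gaussian, so $\mathbf Ee^{c\bar Q_t^2}\le2$ for some $c>0$.

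For a *feedback* protocol, apply $x\le L+e^{x-L}$ with $L=\log(n/S)$. There are at most $S$ holds, so

$$c\,\mathbf E\sum_T\bar Q_{T-1}^2\le S\log\frac nS+\frac Sn\sum_{t=0}^{n-1}\mathbf Ee^{c\bar Q_t^2}\le S\log\frac nS+2S.$$

For a *preset* protocol, let $E_t$ be the last time of the hold containing $t$. Cauchy–Schwarz and summation of a geometric series give

$$\sum_T\bar Q_{T-1}^2\le CS+C\sum_t\gamma^{E_t-t}e_t^2.$$

Since $E_t$ is chosen before $e_t$ is drawn, the last sum has expectation $\mathbf E\sum_t\gamma^{E_t-t}\le CS$. In both cases, (17) gives (10).

For a *separate* protocol, holds with $|v|>h$ carry no information. In any other hold, transform the first sample to

$$U_T=\sqrt{1-\phi^2}\,(y_T-pv)=\theta\xi+\sigma e,\qquad \xi=\sqrt{1-\phi^2}\,Z_T,$$

where $e$ is standard normal. This $\xi$ also matches the moments of $N(0,\nu)$ through order $k-1$. The bound on $g_0$ in Step 3 gives $i_T\le C\delta^2h^{2k-2}$. Moreover,

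$$|\lambda_T-\lambda_*|\le Ch(1+|U_T|),\qquad |\dot\lambda_T|\le C\delta(1+|U_T|).$$

Thus (14) holds, and (15) and (16) hold without their terms in $\gamma^{t-T}$. Summation gives (10) with $M=0$. This proves (a).

*Proof of (b).* Use zero leak, unit white noise, and a fixed admissible gate. Set $h_0=1/4$, $z_0=0$, and

$$\delta_j=c\,2^{-j}h_j^\beta,\qquad h_{j+1}=2^{-j-2}\delta_j,\qquad z_{j+1}=z_j+a_j,$$

where the $a_j$ are independent and uniform on $[-\delta_j,\delta_j]$. Define

$$I(v)=v-\sum_{j=0}^Sa_j\,\psi\big((v-z_j)/h_j\big),\qquad W_j=[z_j-h_j,z_j+h_j].$$

For small $c$, this curve satisfies (A), and $W_{j+1}$ lies in the middle half of $W_j$. Hence $v^*=z_{S+1}$.

Let $x_1,\ldots,x_S$ be the voltages of the holds, adding unused holds if necessary, and put $x_{S+1}=\hat v$. Consider an auxiliary run with the same randomness, in which hold $i$ uses the curve containing only the terms $j<i$. In this run, $x_i$ and $z_{i-1}$ are jointly independent of $a_{i-1}$. Therefore

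$$\mathbf P(x_i\in W_i)\le h_i/\delta_{i-1}=2^{-i-1}.$$

With probability at least $1/2$, no $x_i$ lies in $W_i$. On that event, the omitted terms vanish at every applied voltage. The two runs then coincide, and $|\hat v-v^*|>h_{S+1}$. So some fixed curve has this error with probability at least $1/2>\alpha$.

Finally, $\log(1/h_{j+1})=\beta\log(1/h_j)+O(j+1)$, which gives $h_{S+1}\ge\exp(-C\beta^S)$. ∎
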